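# Sharp Logarithmic Limits for the Exponentially Tilted Diffusion Sampler on Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be turned into an outlier generator by shrinking its score with a tilting parameter $\lambda\in(0,1)$. With the exact score, the resulting sampler converges to the data manifold. We determine what remains of this guarantee when the model is learned. Fix $\lambda$, let the data lie in a ball of radius $O(\sqrt n)$ in $\mathbb R^n$, and run the continuous-time sampler to zero noise. We prove that the minimax Wasserstein-1 error for reproducing its exact-score output is

$$\sqrt n\,\Big(\frac{n}{n+L}\Big)^{\frac{1-\lambda}{2\lambda}},$$

up to constants independent of $n$ and $L$. Here $L=\log N$ given $N$ training samples, and $L=\log(1/\varepsilon)$ given a score with squared error $\varepsilon$. A small per-coordinate error $\delta$ therefore takes $\exp(\Theta(n\delta^{-2\lambda/(1-\lambda)}))$ samples. The obstruction occurs at every distribution of sufficiently low intrinsic dimension in the ball of half the radius. Adding a uniform background of mass $e^{-L}$, with $L\ge Cn$, leaves all but a $2^{-n}$ fraction of the outputs this far from the manifold. We also determine how strongly the sampler can amplify a separated rare event.

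## 1 Introduction

Stress tests need scenarios that are unlikely but realistic, and such scenarios are scarce in training data. Mukherjee et al. (2026) proposed to obtain them by reweighting the log-likelihood values of a pretrained diffusion model (DM). Anonymous (2026) chose the exponential reweighting, whose target density is proportional to $p^{1-\lambda}$, and derived a sampler that multiplies the score by a time-dependent scalar. The safeguard for realism is their Theorem 4: under projection assumptions, the sampler is within $O(\sigma^{1-\lambda})$ of the data manifold at noise level $\sigma$.

That theorem assumes the exact score, whereas the method is intended for a model trained on regular data. For ordinary sampling by the reverse-time SDE, the passage from exact to learned scores costs a power of the score error (Chen et al., 2023). We ask how far the guarantee for the tilted sampler can be extended in the same direction.

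The best possible extension is logarithmic. A point mass suggests why. Its noised training samples lie at distance about $\sqrt n\,\sigma$ from it, while the tilted trajectory lies at distance about $\sqrt n\,\sigma^{1-\lambda}$. For small $\sigma$, the training density there is smaller by a factor $\exp(-\Theta(n\sigma^{-2\lambda}))$. A model of accuracy $e^{-L}$ carries no information about this region once $n\sigma^{-2\lambda}$ exceeds $L$. The distance still to be travelled at that moment is the rate in the abstract.

We prove that this rate is exact for bounded data, including its dependence on the dimension. The lower bound holds at every sufficiently low-dimensional distribution in the inner half of the data ball, and the learned score in it is the exact score of a nearby distribution (Theorem 1). The upper bound needs no manifold, density or smoothness assumption. It covers the empirical score and, after local averaging and clipping, every $L^2$-accurate score (Theorem 3). Together they give the minimax rates over all procedures (Theorem 4).

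The same analysis shows what the sampler does to rare events (Theorem 2). Tilting is meant to raise a weight $e^{-L}$ to about $e^{-(1-\lambda)L}$. In fixed dimension and at fixed separation, the sampler can raise it to $e^{-\Theta(L^{1-\lambda})}$, and no further.

## 2 Related Work

Scalar rescaling of the predicted noise was used earlier to reduce exposure bias (Ning et al., 2024). It is known that rescaling the score does not in general sample the tempered density (Skreta et al., 2025; Goyal & Yadav, 2026). We set this bias aside. We take the sampler's own exact-score output as the goal and ask how well the training data determine it.

The closest result is due to Chidambaram et al. (2024) and concerns classifier-free guidance. They give a one-dimensional example in which $\varepsilon$-accurate scores lead off the support, provided that the guidance strength grows as $\varepsilon\to0$. The idea that steering exposes score errors in the tails is theirs. For the tilted sampler we obtain such an effect at every fixed strength, with its exact size in every dimension and a matching upper bound. Luo et al. (2026) study how guidance activates otherwise invisible components of the score error. Zhou (2026) shows that small score error need not give Wasserstein convergence for discretized, unguided samplers.

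Our proofs borrow several general ideas. The posterior covariance is the central quantity in the analysis of Benton et al. (2024). Proving stability of a flow by integrating along its trajectories follows Crippa & De Lellis (2008). We also use kernel mean embeddings (Gretton et al., 2012) and Le Cam's two-point method (Tsybakov, 2009).

## 3 Background

### 3.1 Score-Based Diffusion Models and the Tilted Sampler

Let $p_t$ be the density of the process $dx_t=-b(t)x_t\,dt+\sqrt{2b(t)}\,dw_t$ started from $\mu$, where $b$ is continuous and positive. Put $m_t=\exp(-\int_0^tb)$. The *tilted sampler*, equation (12) of Anonymous (2026), solves

$$\dot x_t=-b(t)\big[x_t+(1-\lambda m_t)\nabla\log p_t(x_t)\big],\qquad x_T\sim\mathcal N(0,I),\tag{1}$$

from $t=T$ down to $0$. We call $x_T$ the *seed*.

**Assumption 1.** *The numbers $\lambda\in(0,1)$ and $R\ge1$ are fixed, and $m_T^2\le1/2$. Data distributions belong to the set $\mathcal P$ of probability measures on the closed ball $\mathbb B=B(0,R_n)\subset\mathbb R^n$, where $R_n=R\sqrt n$.*

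This assumption holds throughout. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ and $\Theta$ depend only on $\lambda$ and $R$. We write $\mathcal M=\operatorname{supp}\mu$ and $d(y)=\operatorname{dist}(y,\mathcal M)$.

Set $\sigma=(m_t^{-2}-1)^{1/2}$ and $y_\sigma=x_t/m_t$, and let $S\ge1$ be the value of $\sigma$ at time $T$. Define

$$H_\sigma(y)=-\log\int e^{-|y-a|^2/2\sigma^2}\mu(da),\qquad \pi_{\sigma,y}(da)=e^{H_\sigma(y)-|y-a|^2/2\sigma^2}\mu(da).$$

In these coordinates the noised density is $(2\pi\sigma^2)^{-n/2}e^{-H_\sigma}$. The *denoiser* $D_\sigma(y)$ is the mean of the posterior $\pi_{\sigma,y}$. Tweedie's formula $D_\sigma(y)=y+\sigma^2m_t\nabla\log p_t(m_ty)$ turns (1) into

$$\frac{dy_\sigma}{d\sigma}=(1-\lambda_\sigma)\frac{y_\sigma-D_\sigma(y_\sigma)}{\sigma},\qquad \lambda_\sigma=\frac{\lambda}{\sqrt{1+\sigma^2}}.\tag{2}$$

Let

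$$G(\sigma)=\Big(\frac{1+\sqrt{1+\sigma^2}}{\sigma}\Big)^{\lambda},\qquad g(\sigma)=\sigma G(\sigma).$$

Then $-\sigma G'=\lambda_\sigma G$, so $G\ge1$ decreases and $g$ increases. For $\sigma\le1$ we have $\sigma^{-\lambda}\le G(\sigma)\le3\sigma^{-\lambda}$. Equation (2) reads $(y_\sigma/g)'=(1/g)'D_\sigma(y_\sigma)$, and hence

$$y_\sigma\in\frac{g(\sigma)}{g(r)}\,y_r+\Big(1-\frac{g(\sigma)}{g(r)}\Big)\operatorname{conv}\mathcal M,\qquad \sigma\le r\le S.\tag{3}$$

The rescaled seed $z=y_S/g(S)$ has law $\mathcal N(0,\kappa^2I)$ with $1/3\le\kappa\le\sqrt2$.

### 3.2 Density Evolution along the Sampler

Define

$$V_\sigma(y)=\sigma^{-2}\operatorname{tr}\operatorname{Cov}(\pi_{\sigma,y}),\qquad Q_\sigma(y)=\sigma^{-2}|y-D_\sigma(y)|^2.$$

Differentiation under the integral gives

$$\nabla H_\sigma=\frac{y-D_\sigma}{\sigma^2},\qquad \nabla D_\sigma=\frac{\operatorname{Cov}(\pi_{\sigma,y})}{\sigma^2},\qquad -\sigma\partial_\sigma H_\sigma=V_\sigma+Q_\sigma.$$

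We have $V_\sigma+Q_\sigma=\mathbb E_\pi|y-a|^2/\sigma^2$ and $\mathrm{KL}(\pi_{\sigma,y}\|\mu)=H_\sigma-(V_\sigma+Q_\sigma)/2\ge0$. Therefore

$$d(y)^2/\sigma^2\le V_\sigma(y)+Q_\sigma(y)\le2H_\sigma(y).\tag{4}$$

In particular $\sqrt{2H_\sigma}$ is $1/\sigma$-Lipschitz, so

$$H_\sigma(y')\le2H_\sigma(y)+1\quad\text{if }|y'-y|\le\sigma.\tag{5}$$

When the argument of $H_\sigma$, $V_\sigma$ or $Q_\sigma$ is omitted, it is $y_\sigma$. The chain rule gives

$$-\sigma\frac{d}{d\sigma}H_\sigma=V_\sigma+\lambda_\sigma Q_\sigma\ge0.\tag{6}$$

Thus $H_\sigma$, which measures how far the trajectory has moved into the tails, grows as the noise decreases. The integral $A_\sigma=\int_\sigma^SV_r\,dr/r$ controls how fast nearby trajectories separate. A single random variable bounds both at all small noise levels.

**Lemma 1 (Depth of a trajectory).** *For every $\mu\in\mathcal P$ there is a function $K\ge n$ of the seed such that $\mathbb Ee^{cK}\le e^{Cn}$ and*

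$$\max(H_\sigma,A_\sigma)\le K\sigma^{-2\lambda}\quad\text{for all }\sigma\le1.$$

*Almost surely $y_0=\lim_{\sigma\to0}y_\sigma$ exists, lies in $\mathcal M$, and satisfies $|y_\sigma-y_0|\le C\sqrt K\sigma^{1-\lambda}$ for $\sigma\le1$.*

Appendix A.1 contains the proof.

## 4 Lower Bounds for Outlier Generation

### 4.1 Problem Formulation and Definition of Thick Data

**Definition 1 (Outlier law and score error).** *The outlier law $\Psi(\mu)$ is the law of $y_0$. The error of a measurable score model $\hat{\mathbf s}$ is*

$$\mathcal L_\mu(\hat{\mathbf s})=\int_0^Tb(t)\,\mathbb E_{p_t}|\hat{\mathbf s}_t-\nabla\log p_t|^2\,dt.$$

Our rates are expressed through

$$\gamma=\frac{1-\lambda}{2\lambda},\qquad \omega(L)=\sqrt n\,\Big(\frac n{n+L}\Big)^{\gamma}.$$

**Definition 2 (Thick distribution).** *For $k\ge0$, a measure $\mu$ is $k$-thick if $\mu(B(a,r))\ge(r/2R_n)^k$ for all $a\in\mathcal M$ and $0<r\le R_n$.*

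The number $k$ is our notion of intrinsic dimension. A point mass is $0$-thick, and the uniform law on $m$ points is $\log_2m$-thick. A density bounded below on a compact smooth $j$-dimensional manifold satisfies $\mu(B(a,r))\ge(r/\beta R_n)^j$ for some $\beta\ge2$, so it is $j\log_2\beta$-thick. The uniform law $U$ on $\mathbb B$ is $n$-thick, because $B(a,r)\cap\mathbb B$ contains a ball of radius $r/2$.

### 4.2 Loss of the Data Manifold

For $L\ge1$, add a faint background to the data:

$$\mu_L=(1-e^{-L})\mu+e^{-L}U.$$

Its noised densities $p_t'$ satisfy $p_t'\ge(1-e^{-L})p_t$. De Bruijn's identity states that $\frac d{dt}\mathrm{KL}(p_t\|p_t')=-b(t)\mathbb E_{p_t}|\nabla\log(p_t/p_t')|^2$. Integrating it gives

$$\mathcal L_\mu(\nabla\log p')\le-\log(1-e^{-L})\le2e^{-L}.\tag{7}$$

The score of $\mu_L$ is thus a very accurate model for $\mu$, and an exact sample from $\mu_L$ lies on $\mathcal M$ with probability at least $1-e^{-L}$. The tilted sampler behaves differently.

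**Theorem 1 (A faint background captures the sampler).** *Let $\mu$ be $k$-thick with $\mathcal M\subset\frac12\mathbb B$.*

*(i) There are constants $c_0,c,C$ such that, if $k\le c_0n$ and $L\ge Cn$, then*

$$\Psi(\mu_L)\{y:d(y)\ge c\,\omega(L)\}\ge1-2^{-n}.$$

*(ii) For arbitrary $k$ there are $c',C'>0$, depending also on $n$ and $k$, such that $\Psi(\mu_L)\{y:d(y)\ge c'L^{-\gamma}\}\ge c'$ for all $L\ge C'$.*

The proof is in Appendix A.3. It shows that the trajectory follows the exact one until $H_\sigma\asymp L$, and then stalls before reaching $\mathcal M$.

**Remark 1.** The intended target is far more stable. Let $p,p'$ be densities with respect to $U$. By concavity, $\int|p^{1-\lambda}-p'^{1-\lambda}|\,dU\le\|p-p'\|_1^{1-\lambda}$. If $\mu$ is uniform on $\frac12\mathbb B$, the normalized tilts of $\mu$ and $\mu_L$ therefore differ by $O_n(e^{-(1-\lambda)L})$ in total variation. By part (ii), their outlier laws differ by $\Omega_n(L^{-\gamma})$ in $W_1$. The logarithm comes from the controller.

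### 4.3 Amplification of Rare Events

Write $\Gamma^\Delta$ for the open $\Delta$-neighbourhood of a Borel set $\Gamma$.

**Theorem 2 (Largest amplification).** *Let $0<\Delta\le\sqrt n$ and $L\ge n$. If $\mu\in\mathcal P$ and $\mu(\Gamma^\Delta)\le e^{-L}$, then*

$$\Psi(\mu)(\Gamma)\le\exp\big(Cn-c\,\Delta^{2\lambda}L^{1-\lambda}\big).$$

*Conversely, if $|a|=\Delta$ and $\mu=(1-e^{-L})\delta_0+e^{-L}\delta_a$, then*

$$\Psi(\mu)(\{a\})\ge c\exp\big(-C\Delta^{2\lambda}L^{1-\lambda}\big).$$

The proof is in Appendix A.4. The exponents agree up to constants once $\Delta^{2\lambda}L^{1-\lambda}$ exceeds a large multiple of $n$. For fixed $n$ and $\Delta$, one training point among $N$ can receive a fraction $N^{-o(1)}$ of all generated outliers.

## 5 Attaining the Lower Bound in Diffusion Models

### 5.1 Sampling with a Learned Score

An $L^2$-accurate score need not define a well-posed ODE, so we regularize it. This requires no retraining.

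**Definition 3 (Regularized sampler).** *Given $\hat{\mathbf s}$ and $L\ge0$, put $\eta=e^{-L/6}$. Let $F_\sigma(y)$ be the projection of $y+\sigma^2m_t\hat{\mathbf s}_t(m_ty)$ onto $\mathbb B$. Let $\bar F_\sigma(y)$ be the average of $F_\sigma$ over $B(y,n\eta\sigma)$. Let $\hat D_\sigma(y)$ be the projection of $\bar F_\sigma(y)$ onto $B(y,\sigma\sqrt L)$. The regularized sampler solves (2) with $\hat D$ in place of $D$ and projects the endpoint onto $\mathbb B$.*

A ball average of a bounded function is Lipschitz, so this ODE has a unique solution. Its speed is at most $\sqrt L$, so the endpoint exists.

**Theorem 3 (Stability for all bounded data).** *Let $\mu\in\mathcal P$ and $L\ge0$. Let $\hat Y$ be generated from the same seed as $y_0$ by one of the following:*

*(a) the tilted sampler of any $\hat\mu\in\mathcal P$ with $\mathrm{TV}(\mu,\hat\mu)\le e^{-L}$;*

*(b) the tilted sampler of the empirical measure $\hat\mu$ of $N\ge e^L$ independent samples from $\mu$;*

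*(c) the regularized sampler of any $\hat{\mathbf s}$ with $\mathcal L_\mu(\hat{\mathbf s})\le e^{-L}$.*

*Then $\mathbb E\,d(\hat Y)\le\mathbb E|\hat Y-y_0|\le C\omega(L)$.*

The proof is in Appendix A.5. By part (a), the distance in Theorem 1(i) has the right order at every distribution to which that result applies.

### 5.2 Minimax Rates

**Theorem 4 (Sample size and score accuracy).** *For all $n,N\ge1$ and $\varepsilon\in(0,1]$,*

$$\inf_{\hat\nu}\ \sup_{\mu\in\mathcal P}\ \mathbb E\,W_1\big(\hat\nu(X_1,\dots,X_N),\Psi(\mu)\big)\asymp\omega(\log N),$$

$$\inf_{\hat\nu}\ \sup_{\mu\in\mathcal P,\ \mathcal L_\mu(\hat{\mathbf s})\le\varepsilon}W_1\big(\hat\nu(\hat{\mathbf s}),\Psi(\mu)\big)\asymp\omega(\log(1/\varepsilon)).$$

*Here the $X_i$ are independent with law $\mu$, and the infima range over all procedures that return a probability measure.*

The proof is in Appendix A.6. For $\delta\le c$, reaching error $\delta\sqrt n$ requires

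$$\log N\asymp n\,\delta^{-2\lambda/(1-\lambda)}\qquad\text{or}\qquad\log(1/\varepsilon)\asymp n\,\delta^{-2\lambda/(1-\lambda)},$$

and these orders suffice. For the value $\lambda=0.12$ used by Anonymous (2026), the minimax rate in fixed dimension is $(\log N)^{-11/3}$.

**Remark 2.** Implementations stop at a level $\sigma_{\min}>0$. By Lemma 1, stopping at $\sigma_{\min}\le1$ moves each outlier law by at most $C\sqrt n\,\sigma_{\min}^{1-\lambda}$ in $W_1$. The lower bounds of Theorem 4 therefore persist for the stopped sampler while $n+L\le cn\sigma_{\min}^{-2\lambda}$, where $L=\log N$ or $\log(1/\varepsilon)$. We do not claim them beyond this range.

## 6 Conclusion

On bounded data, the manifold guarantee for the tilted sampler extends to learned models with error $\omega(L)$, and this order cannot be improved. No other procedure reproduces the sampler's exact-score output at a better minimax rate. The results concern continuous time, and the constants depend on $\lambda$ and have not been optimized. They therefore make no numerical prediction for the published benchmarks. The corresponding rate for controllers that depend on the current log-likelihood remains open.

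## A Proofs

### A.1 Depth of a Trajectory

**Proof of Lemma 1.** For $\sigma>0$ the field in (2) is smooth and globally Lipschitz in $y$. Hence $z\mapsto w=y_\sigma/g(\sigma)$ is a diffeomorphism of $\mathbb R^n$. Liouville's formula gives

$$\det\frac{\partial w}{\partial z}=\exp\int_\sigma^S(1-\lambda_r)V_r\frac{dr}r\ \ge\ e^{(1-\lambda)A_\sigma}\ \ge\ 1.\tag{8}$$

By (3), $|w|\le|z|+R_n/\sigma$. Cauchy–Schwarz then gives $|z|^2\ge|w|^2/(1+\sigma^{-2})-R_n^2$. Changing variables from $z$ to $w$, we obtain for $\sigma\le1$

$$\mathbb Ee^{(1-\lambda)A_\sigma}\le\int\frac{e^{-|z(w)|^2/2\kappa^2}}{(2\pi\kappa^2)^{n/2}}\,dw\le(1+\sigma^{-2})^{n/2}e^{R_n^2/2\kappa^2}\le(C/\sigma)^n.$$

Define

$$K=n+H_1+\sum_{j\ge0}4^{-\lambda j}A_{2^{-j-1}}.$$

The weights $\alpha_j=(1-4^{-\lambda})4^{-\lambda j}$ sum to one. By Hölder's inequality,

$$\mathbb E\exp\Big((1-\lambda)\sum_j\alpha_jA_{2^{-j-1}}\Big)\le\prod_j(C2^{j+1})^{n\alpha_j}\le e^{Cn}.$$

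Also $H_1\le\frac12(|y_1|+R_n)^2\le\frac12(3|z|+2R_n)^2$. These two bounds and Cauchy–Schwarz give $\mathbb Ee^{cK}\le e^{Cn}$. In particular,

$$\mathbb P(K\ge u)\le e^{Cn-cu},\qquad \mathbb EK^q\le C_qn^q\quad(q>0).\tag{9}$$

If $2^{-j-1}\le\sigma\le2^{-j}$, then $A_\sigma\le A_{2^{-j-1}}\le4^{\lambda j}K\le K\sigma^{-2\lambda}$. By (4) and (6), $-\sigma\frac d{d\sigma}(\sigma^{2\lambda}H_\sigma)\le\sigma^{2\lambda}V_\sigma$. Splitting into dyadic intervals yields

$$\sigma^{2\lambda}H_\sigma\le H_1+\int_0^1r^{2\lambda}V_r\frac{dr}r\le K.$$

Finally, $|dy_\sigma/d\sigma|\le\sqrt{Q_\sigma}\le\sqrt{2K}\sigma^{-\lambda}$. Integrating gives the limit $y_0$ and the bound on $|y_\sigma-y_0|$. By (4), $d(y_\sigma)\le\sqrt{2K}\sigma^{1-\lambda}$, so $y_0\in\mathcal M$. ∎

### A.2 Following the Exact Trajectory

Consider any of the settings (a)–(c) of Theorem 3. Let $\hat D$ be the denoiser used there, and let $\hat y$ be its trajectory. Put

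$$\eta=e^{-L/6},\qquad \xi_r=\sup_{|y-y_r|\le\eta r}|\hat D_r(y)-D_r(y)|.$$

For a given $\sigma\le1$, write $h=K\sigma^{-2\lambda}$. Since $h\ge n\sigma^{-2\lambda}$, any fixed product of powers of $C^n$, $R_n$ and $1/\sigma$ is at most $e^{Ch}$. By (5) and (6),

$$H_r\le h,\qquad H_r(y)\le2h+1\qquad(r\ge\sigma,\ |y-y_r|\le r).\tag{10}$$

**Lemma 2.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le C\eta^2$ such that*

$$\int_\sigma^S\xi_r\frac{dr}{r^2}\le e^{Ch}Z\quad\text{whenever }\sigma\le1\text{ and }6h\le L.$$

*In setting (a), $Z\le5e^{-L}$ for every seed.*

**Proof.** *Settings (a) and (b).* Let $\phi_r(y,a)=e^{-|y-a|^2/2r^2}$. Since $\int\phi_r(y,a)(a-\hat D_r(y))\,\hat\mu(da)=0$,

$$D_r(y)-\hat D_r(y)=e^{H_r(y)}\int\phi_r(y,a)\,(a-\hat D_r(y))\,(\mu-\hat\mu)(da).$$

By (10), $\xi_r\le2R_ne^{2h+1}\zeta_r$ for $r\ge\sigma$, where

$$\zeta_r=\sup_y\Big|\int\phi_r(y,a)\,(1,a/R_n)\,(\mu-\hat\mu)(da)\Big|.$$

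Take $Z=\int_0^S\zeta_r(1+r^2)^{-1}dr$. The integral bound follows from $r^{-2}\le2\sigma^{-2}(1+r^2)^{-1}$.

In (a), $\zeta_r\le2\sqrt2e^{-L}$, so $Z\le5e^{-L}$. In (b), write $\phi_r(y,a)=\langle\psi_y,\psi_a\rangle$, where $\psi_a\propto e^{-|\cdot-a|^2/r^2}$ is a unit vector of $L^2(\mathbb R^n)$. Then $\zeta_r$ is at most the Hilbert norm of $\int\psi_a\otimes(1,a/R_n)\,d(\mu-\hat\mu)$. This is an average of $N$ independent centred vectors of variance at most $2$. Hence $\mathbb E\zeta_r\le\sqrt{2/N}\le\sqrt2\,\eta^2$.

*Setting (c).* We may assume $6n\le L$, since otherwise no $\sigma$ qualifies. Then $(n+1)\eta\le1$. Projection onto $\mathbb B$ does not increase the distance to $D_r$, and $b(t)\,dt=m_t^2r\,dr$ at noise level $r$. Therefore

$$\int_0^S\int|F_r(y)-D_r(y)|^2\,\frac{e^{-H_r(y)}}{(2\pi r^2)^{n/2}}\,dy\,\frac{dr}{r^3}\le e^{-L}.\tag{11}$$

Let $r\ge\sigma$ and $|y-y_r|\le\eta r$. By (4) and (10), $|y-D_r(y)|\le r\sqrt{4h+2}\le r\sqrt L$. So the projection defining $\hat D_r(y)$ does not increase the distance to $D_r(y)$ either.

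Let $u_r$ be the average of $|F_r-D_r|$ over $B(y_r,(n+1)\eta r)$. This ball contains $B(y,n\eta r)$, and the ratio of their volumes is $(1+1/n)^n\le3$. Second derivatives of $D_r$ are third central moments of the posterior divided by $r^4$, so they have norm at most $8R_n^3/r^4$. The linear Taylor term averages to zero over a ball. Hence

$$\xi_r\le3u_r+4R_n^3n^2\eta^2/r^2.\tag{12}$$

Let $\tilde y$ be uniform on $B(y_r,(n+1)\eta r)$ given the seed. By (8), $g(r)\ge r$ and $\kappa\ge1/3$, the density of $y_r$ is at most $3^n(2\pi r^2)^{-n/2}$. The density of $\tilde y$ is a convolution of it and obeys the same bound. Jensen's inequality and (5) give

$$\mathbb E\big[e^{-2H_r-1}u_r^2\big]\le\mathbb E\big[e^{-H_r(\tilde y)}|F_r(\tilde y)-D_r(\tilde y)|^2\big].$$

By (11), the variable $X=3^{-n}\int_0^Se^{-2H_r-1}u_r^2\,r^{-3}dr$ therefore has $\mathbb EX\le e^{-L}$. Since $u_r\le2R_n$, Hölder's inequality and (10) give

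$$\int_\sigma^Su_r\frac{dr}{r^2}\le\Big(\int_\sigma^Su_r^3\frac{dr}{r^3}\Big)^{1/3}\Big(\int_\sigma^\infty\frac{dr}{r^{3/2}}\Big)^{2/3}\le e^{Ch}X^{1/3}.$$

In view of (12) we can take $Z=X^{1/3}+\eta^2$, whose mean is at most $2\eta^2$. ∎

**Lemma 3.** *There is a constant $C_1\ge6$ such that $|\hat y_\sigma-y_\sigma|\le\sigma$ whenever $Z\le\eta^{3/2}$, $\sigma\le1$ and $C_1K\sigma^{-2\lambda}\le L$.*

**Proof.** We have $\eta\le e^{-C_1h/6}$. For $C_1$ large, Lemmas 1 and 2 give

$$\eta\le\frac{\sigma}{4R_n},\qquad G(\sigma)\,e^{2A_\sigma}\int_\sigma^S\xi_r\frac{dr}{r^2}<\eta.\tag{13}$$

Let $r\ge\sigma$ and $|y-y_r|\le\eta r$. The density of $\pi_{r,y}$ with respect to $\pi_{r,y_r}$ is proportional to $e^{a\cdot(y-y_r)/r^2}$. It is therefore at most $e^{2R_n\eta/r}\le2$. Consequently

$$\|\nabla D_r(y)\|\le r^{-2}\,\mathbb E_{\pi_{r,y}}|a-D_r(y_r)|^2\le2V_r.$$

Put $\delta_r=|\hat y_r-y_r|/g(r)$, so that $\delta_S=0$. As long as $|\hat y_r-y_r|\le\eta r$, equation (2) gives, for almost every $r$,

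$$-\frac{d\delta_r}{dr}\le\frac{|\hat D_r(\hat y_r)-D_r(y_r)|}{r\,g(r)}\le\frac{2V_r}r\,\delta_r+\frac{\xi_r}{r^2}.$$

By Grönwall's inequality and (13), $\delta_r<\eta/G(\sigma)$. Thus $|\hat y_r-y_r|=rG(r)\delta_r<\eta r$. By continuity, this strict inequality holds on all of $[\sigma,S]$. ∎

### A.3 Capture by the Background

Let $\mu$ be $k$-thick. For a parameter $\theta\in(0,1]$, set

$$v=\theta\sqrt n+\sqrt{k\log(2R/\theta)}.$$

Restrict the integral defining $H_\sigma(y)$ to the ball of radius $\varrho=\theta\sqrt n\min(\sigma,1)$ around a point of $\mathcal M$ nearest to $y$. This gives $H_\sigma(y)\le(d(y)+\varrho)^2/2\sigma^2+k\log(2R_n/\varrho)$. Since $\log_+(1/\sigma)\le G(\sigma)/\lambda$, we obtain

$$\sqrt{2H_\sigma(y)}\le d(y)/\sigma+Cv\sqrt{G(\sigma)}.\tag{14}$$

**Lemma 4.** *There is a constant $C_2$ such that $d(y_\sigma)/g(\sigma)\ge d(y_S)/g(S)-C_2v$ for all $\sigma\in(0,S]$.*

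**Proof.** We may assume $d(y_S)>0$. Then $f=\sqrt{2H_\sigma}$ is positive along the trajectory, by (4) and (6). Write $\beta=Cv\sqrt G$ for the last term in (14). By (6), (4) and (14),

$$-\sigma ff'\ge\lambda_\sigma(V_\sigma+Q_\sigma)\ge\lambda_\sigma(f-\beta)_+^2\ge\lambda_\sigma f(f-2\beta).$$

Using $G$ as the time variable, this becomes

$$\frac d{dG}\frac fG\ge-\frac{2\beta}{G^2}=-2CvG^{-3/2}.$$

Integrate, and use $f(S)\ge d(y_S)/S$. This gives $f/G\ge d(y_S)/g(S)-4Cv$. Finally $d(y_\sigma)/g\ge(f-\beta)/G$ and $\beta/G\le Cv$. ∎

**Lemma 5.** *Let $\Lambda\ge1$, $k\le\Lambda n$ and $\mathcal M\subset\frac12\mathbb B$. Suppose that a seed satisfies*

$$K\le\Lambda n,\qquad d(y_\sigma)\ge\Lambda^{-1}\sqrt n\,\sigma^{1-\lambda}\quad\text{for all }\sigma\le1.\tag{15}$$

*If $L\ge C_\Lambda n$, then the trajectory $\hat y$ of $\mu_L$ from this seed has $d(\hat y_0)\ge c_\Lambda\,\omega(L)$.*

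**Proof.** In this proof constants may depend on $\Lambda$, and $L/n$ is taken sufficiently large. Hats denote quantities of $\mu_L$, while $d$ remains the distance to $\mathcal M=\operatorname{supp}\mu$. Define $\tau\le1$ by $C_1\Lambda n\tau^{-2\lambda}=L$. Then

$$\tau\sqrt L\asymp\sqrt n\,\tau^{1-\lambda}\asymp\omega(L).$$

*Step 1: the trajectory reaches the tails.* Lemma 3 in setting (a) gives $|\hat y_\tau-y_\tau|\le\tau$. By (15), $d(\hat y_\tau)\ge c_1\tau\sqrt L$ for a constant $c_1>0$. We also have $e^{-\hat H_\tau(y)}\le e^{-d(y)^2/2\tau^2}+e^{-L}$ for every $y$. So (6), applied to $\mu_L$, yields a constant $c_2>0$ with

$$\sqrt{2\hat H_\sigma}\ge c_2\sqrt L\qquad(\sigma\le\tau).\tag{16}$$

Moreover $d(\hat y_\tau)\le\tau+\sqrt{2K}\tau^{1-\lambda}\le R_n/2$. Hence $\hat y_\tau\in\mathbb B$, and by (3) the trajectory stays in $\mathbb B$.

*Step 2: the background limits further motion.* Since $U$ is $n$-thick, for $\sigma\le\tau$ we have

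$$\hat H_\sigma\le L+n/2+n\log(2R/\sigma)\le CL+n\log(\tau/\sigma).$$

Put $\sigma_j=2^{-j}\tau$ and $q_j=\int_{\sigma_{j+1}}^{\sigma_j}\hat Q_r\,dr/r$. As $\lambda_r\ge\lambda/2$ for $r\le1$, integrating (6) gives

$$\sum_{j<m}q_j\le C(L+nm)\qquad(m\ge1).$$

By Cauchy–Schwarz, the trajectory travels at most $\sigma_j\sqrt{q_j}$ between levels $\sigma_j$ and $\sigma_{j+1}$. Therefore

$$|\hat y_{\sigma_j}-\hat y_0|\le\sigma_j\ell_j,\qquad \ell_j=\sum_{i\ge0}2^{-i}\sqrt{q_{j+i}}.$$

For every integer $J\ge1$,

$$\sum_{j<J}\ell_j^2\le2\sum_{i\ge0}2^{-i}\sum_{j<J}q_{j+i}\le C(L+nJ).$$

Some $j<J$ thus has $\ell_j^2\le C(L/J+n)$. Fix a large constant $J$, and then take $L/n$ large, so that $\ell_j\le c_2\sqrt L/4$.

*Step 3: at level $\sigma_j$ the manifold is out of reach.* Since $\mu_L\ge\mu/2$, we have $\hat H_\sigma(y)\le H_\sigma(y)+\log2$. Apply (14) with $\theta=1$, noting that $v\le C\sqrt n$ and $G(\sigma_j)\le C2^J\sqrt{L/n}$. Together with (16), this gives

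$$\frac{d(\hat y_{\sigma_j})}{\sigma_j}\ge c_2\sqrt L-C2^{J/2}(nL)^{1/4}-2\ge\frac34c_2\sqrt L$$

for $L/n$ large. By Step 2, $d(\hat y_0)\ge\frac12c_22^{-J}\tau\sqrt L\ge c_\Lambda\,\omega(L)$. ∎

**Proof of Theorem 1.** (i) Let $\varrho_0=\sqrt n/80$. If $d(y_S)\le\varrho_0g(S)$, then thickness and $g(S)\ge1$ give $\mu(B(y_S,2\varrho_0g(S)))\ge(160R)^{-k}$. By Markov's inequality and Fubini's theorem,

$$\mathbb P\big(d(y_S)\le\varrho_0g(S)\big)\le(160R)^k\sup_a\mathbb P(|z-a|\le2\varrho_0)\le(160R)^k\,8^{-n}.$$

The last step uses $\kappa\ge1/3$ and the bound $(2\pi e/n)^{n/2}$ on the volume of the unit ball.

Choose first $\theta$ and then $c_0$ so small that $k\le c_0n$ implies $C_2v\le\varrho_0/2$ and $(160R)^k\le2^n$. By Lemma 4, outside an event of probability $4^{-n}$ we have $d(y_\sigma)\ge\sqrt n\,\sigma^{1-\lambda}/160$ for all $\sigma\le1$. By (9), there is a constant $\Lambda\ge160$ with $\mathbb P(K>\Lambda n)\le4^{-n}$. Thus (15) holds with probability at least $1-2^{-n}$, and Lemma 5 applies.

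(ii) Take $\theta=1$. The event $|z|\ge R_n+C_2v+\sqrt n$ has probability at least $2p$, where $p>0$ depends only on $\lambda,R,n,k$. On this event Lemma 4 gives $d(y_\sigma)\ge\sqrt n\,\sigma^{1-\lambda}$ for $\sigma\le1$. Choose $\Lambda\ge\max(1,k/n)$ with $\mathbb P(K>\Lambda n)\le p$, and apply Lemma 5. ∎

### A.4 Amplification of Rare Events

**Proof of Theorem 2.** Let $\sigma=\Delta/\sqrt{8L}\le1$, and suppose that $y_0\in\Gamma$. If $|y_\sigma-y_0|>\Delta/2$, Lemma 1 gives $K\ge cL\sigma^{2\lambda}$. Otherwise every point outside $\Gamma^\Delta$ is at distance at least $\Delta/2$ from $y_\sigma$, so

$$e^{-H_\sigma}\le e^{-L}+e^{-\Delta^2/8\sigma^2}=2e^{-L}.$$

Since $L\ge1$, this gives $H_\sigma\ge L/4$, and again $K\ge cL\sigma^{2\lambda}$. As $L\sigma^{2\lambda}=8^{-\lambda}\Delta^{2\lambda}L^{1-\lambda}$, the upper bound follows from (9).

For the converse, let $u_\sigma$ and $z_1$ be the components of $y_\sigma$ and $z$ in the direction of $a$. By (3), $u_\sigma\ge g(\sigma)z_1$. Put $\tau=\Delta/(2\sqrt{L+2})\le1$, and suppose that $z_1\ge\Delta\tau^{\lambda-1}$. Then $u_\tau\ge\Delta$.

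If $\sigma\le\tau$ and $u_\sigma=3\Delta/4$, the posterior odds of $a$ against $0$ are at least $\exp(-L+\Delta^2/4\sigma^2)\ge e^2>3$. The component of the denoiser along $a$ then exceeds $3\Delta/4$, so $u_\sigma$ increases as $\sigma$ decreases. Hence $u_\sigma\ge3\Delta/4$ for all $\sigma\le\tau$. Since $y_0\in\{0,a\}$, we get $y_0=a$.

Finally $(\Delta\tau^{\lambda-1})^2\le C\Delta^{2\lambda}L^{1-\lambda}$, and the Gaussian tail of $z_1$ gives the lower bound. ∎

### A.5 Stability for All Bounded Data

**Proof of Theorem 3.** The first inequality holds because $y_0\in\mathcal M$. We always have $|\hat Y-y_0|\le2R_n$, which proves the second when $L\le n$. Let $L>n$, and define the random level $\tau=(C_1K/L)^{1/(2\lambda)}$.

Suppose that $\tau\le1$ and $Z\le\eta^{3/2}$. Lemmas 1 and 3 give

$$|\hat y_\tau-y_0|\le\tau+C\sqrt K\tau^{1-\lambda}.$$

In settings (a) and (b), Lemma 1 for $\hat\mu$ gives $|\hat y_\tau-\hat y_0|\le C\sqrt{\hat K}\tau^{1-\lambda}$ with $\mathbb E\hat K\le Cn$. In setting (c), the speed limit gives $|\hat y_\tau-\hat y_0|\le\tau\sqrt L=\sqrt{C_1K}\tau^{1-\lambda}$, and we set $\hat K=K$. The final projection onto $\mathbb B$ does not increase the distance to $y_0$. In all three settings,

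$$|\hat Y-y_0|\le C\big(\sqrt K+\sqrt{\hat K}\big)(K/L)^\gamma.$$

This bound also holds when $\tau>1$, because then $2R_n\le C\sqrt K\tau^{1-\lambda}$.

By Markov's inequality, the remaining event $Z>\eta^{3/2}$ has probability at most $Ce^{-L/12}\le CL^{-\gamma}$. Cauchy–Schwarz and (9) now give

$$\mathbb E|\hat Y-y_0|\le C\sqrt n\,(n/L)^\gamma+CR_nL^{-\gamma}\le C\omega(L).\qquad∎$$

### A.6 Minimax Rates

**Proof of Theorem 4.** The upper bounds follow from Theorem 3(b) and (c), since a common seed couples the two outputs.

For the lower bounds, let $L=\log N$ or $L=\log(1/\varepsilon)$. Take $\mu=\delta_0$, or any other distribution allowed in Theorem 1(i). Set $L'=L+Cn$, where $C\ge1$ is at least the constant in that theorem. The function $d$ is $1$-Lipschitz and vanishes $\Psi(\mu)$-almost surely. Hence

$$W:=W_1\big(\Psi(\mu),\Psi(\mu_{L'})\big)\ge\tfrac12c\,\omega(L')\ge c'\omega(L).$$

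For samples, $\mathrm{TV}(\mu^{\otimes N},\mu_{L'}^{\otimes N})\le Ne^{-L'}\le1/2$. The two samples can therefore be coupled to agree with probability at least $1/2$. On that event, the errors of any procedure for the two distributions sum to at least $W$. One of the two expected errors is thus at least $W/4$.

For scores, the exact score of $\mu_{L'}$ has error $0$ for $\mu_{L'}$. By (7), it has error at most $2e^{-L'}\le\varepsilon$ for $\mu$. Any procedure given this score has error at least $W/2$ for one of the two distributions. ∎
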